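\documentclass{amsart}
\usepackage{amssymb}

\newcommand{\RR}{\mathbb R}
\newcommand{\HH}{\mathcal H}
\newcommand{\UU}{\mathcal U}
\newcommand{\LL}{\mathcal L}
\newcommand{\TT}{\mathcal T}
\newcommand{\PP}{\mathcal P}
\newcommand{\e}{\epsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Nonlinear quantum control beyond finite dimension]
{Nonlinear quantum control beyond finite dimension:\\
a spectral criterion and a counterexample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For quantum systems with finitely many levels, Turinici proved that one control
acting through linearly independent functionals does as well as independent
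controls. We determine when this remains true for exact controllability in
infinite dimension. We assume simple eigenvalues with gaps tending to infinity,
couplings modelled on one dimensional potentials, and square integrable
coefficients. The equivalence then holds for all couplings if and only if the
spectrum is a $\Lambda(2)$ set. It fails for the quartic oscillator on the half
line, where an arbitrarily small cubic term can destroy exact controllability in
$D(H_0^{9/8})$. For a square well with polarizability that is exactly
controllable in $H^3$ by independent controls, one bounded field suffices if and
only if the squares form a $\Lambda(2)$ set, an open question going back to Rudin.
\end{abstract}

\maketitle
\tableofcontents

\section{Background on nonlinear quantum control}

A weak laser field $\e(t)$ acts on a molecule through its dipole moment. At
higher intensities the polarizability and the hyperpolarizability add terms in
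$\e^2$ and $\e^3$ to the Hamiltonian (see e.g.~\cite{dion}). Each term brings a
new coupling operator but no new control. Turinici~\cite{turinici} showed that
with finitely many levels this constraint is harmless: the system is controllable
exactly when it would be so with independent coefficients.

Molecules have infinitely many levels, and some infinite dimensional bilinear
models are now known to be exactly controllable. It is therefore natural to ask
how far Turinici's equivalence extends. We answer this for the class of systems
described in Section~\ref{sec:setting}, whose eigenvalues are simple with gaps
tending to infinity. In this class the answer depends only on a property of the
spectrum known from harmonic analysis, the $\Lambda(2)$ property
(Theorem~\ref{thm:main}). The quartic oscillator gives an explicit
counterexample (Theorem~\ref{thm:quartic}). For the square well the question
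with bounded fields is equivalent to an open problem about the perfect squares
(Theorem~\ref{thm:well}).

\section{Background on exact controllability criteria}

Let $\HH$ be a complex Hilbert space with unit sphere $S$. Scalar products are
antilinear in the first variable. We consider the equation
\begin{equation}\label{eq:single}
i\partial_t\psi=\Big(H_0+\sum_{k=1}^L F_k(\e(t))\,\mu_k\Big)\psi,
\qquad \psi(0)=\psi_0,
\end{equation}
where $\e(t)$ belongs to an arbitrary set $V$ and $F=(F_1,\dots,F_L):V\to\RR^L$.
We always suppose that
\begin{equation}\label{eq:indep}
1,F_1,\dots,F_L \text{ are linearly independent on } V.
\end{equation}
This means that $F(V)$ lies in no affine hyperplane. We can thus fix values
$\e_0,\dots,\e_L\in V$ such that the points $v^l=F(\e_l)$ are the vertices of a
simplex $K\subset\RR^L$ with nonempty interior $\Omega$.
Equation~\eqref{eq:single} is to be compared with
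\begin{equation}\label{eq:multi}
i\partial_t\psi=\Big(H_0+\sum_{k=1}^L u_k(t)\,\mu_k\Big)\psi,
\qquad \psi(0)=\psi_0,
\end{equation}
in which the real controls $u_1,\dots,u_L$ are independent.

\subsection{Finite dimensional nonlinear control}

When $\dim\HH<\infty$, both equations are governed by the Lie algebra generated
by $iH_0,i\mu_1,\dots,i\mu_L$. The criteria of~\cite{turinici} (see
also~\cite{dalessandro}) can be summarized as follows.

\begin{thm}[Turinici]\label{thm:turinici}
If $\dim\HH<\infty$, then \eqref{eq:single} is controllable with piecewise
constant controls if and only if \eqref{eq:multi} is controllable.
\end{thm}

The proof uses finitely many control values. It first obtains approximate
controllability by recurrence, and then shows that the reachable set has an
interior point. We will follow the same plan. The second step is the one that
can fail in infinite dimension.

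\subsection{Infinite dimensional control}

The theorem of Ball, Marsden and Slemrod~\cite{bms}, recalled in~\cite{turinici},
rules out exact controllability in an infinite dimensional space on which the
couplings are bounded. Beauchard and Laurent~\cite{bl} found that for the square
well the right state space is $D(H_0^{3/2})\subset H^3$. The coupling need not
preserve this space, but the evolution does. Under a condition on the dipole
moment they proved local exact controllability there with $L^2$ controls.
See~\cite{nersesyan} for global results and~\cite{bd} for other one dimensional
models.

For Hamiltonians $H_0+\e\mu_1+\e^2\mu_2$, approximate controllability is studied
in~\cite{bcc,morancey}. The closest work to ours is that of Morancey and
Nersesyan~\cite{mn}. They prove global exact controllability on an interval, for
states smoother than $H^3$ and under conditions on $\mu_2$. These results are
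sufficient conditions. We know of no earlier characterization of when exact
controllability passes from \eqref{eq:multi} to \eqref{eq:single} in the same
space.

\subsection{The class of systems}\label{sec:setting}

From now on $H_0$ is self-adjoint with an orthonormal basis of eigenvectors,
$H_0\phi_n=\lambda_n\phi_n$, and
\begin{equation}\label{eq:gap}
0<\lambda_1<\lambda_2<\cdots,\qquad \lambda_{n+1}-\lambda_n\to\infty .
\end{equation}
Put $X^\sigma=D(H_0^\sigma)$. Fix $s>0$ with $\sum\lambda_n^{-2s}<\infty$, and
positive weights $\rho_n\asymp\lambda_n^s$. The state space is $X=X^s$, normed so
that the vectors $e_n=\phi_n/\rho_n$ are orthonormal. We write $S_X=S\cap X$,
with the topology of $X$. Fix also a partition of the positive integers into
infinite sets $N_1,\dots,N_J$, and put
$$w_j=\sum_{n\in N_j}e_n\ \in\ \HH\setminus X .$$
In the examples, these vectors carry the boundary terms of an integration by
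parts.

\begin{defn}
A \emph{coupling} is a bounded self-adjoint operator $\mu$ on $\HH$ such that
\begin{equation}\label{eq:coupling}
\mu\psi=b\psi+B\psi+\sum_{j=1}^J\tau_j(\psi)\,w_j\qquad(\psi\in X).
\end{equation}
Here $b\in\RR$, the operator $B$ is bounded on $X$ with
$\langle e_n,Be_n\rangle_X\to0$, and the $\tau_j$ are bounded linear forms on
$X$. We require that the $\tau_j$ be all zero (an \emph{interior} coupling) or
all nonzero (a \emph{boundary} coupling).
\end{defn}

Each $\mu_k$ is supposed to be a coupling, with data $b_k,B_k,\tau_{kj}$. We join
two levels $p\ne q$ when $\langle\phi_p,\mu_k\phi_q\rangle\neq0$ for some $k$,
and call the system \emph{connected} when this graph is connected.

\begin{defn}
Equation~\eqref{eq:multi} is \emph{exactly controllable} if any $\psi_0\in S_X$
can be steered to any $\psi_1\in S_X$, in some time $T$, by a control
$u\in L^2(0,T;\RR^L)$. For \eqref{eq:single} we ask the same with a control such
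that $F(\e(\cdot))\in L^2(0,T;\RR^L)$.
\end{defn}

For $r\in\{1,2\}$, consider the property that for some $T_0$ and $C$
\begin{equation}\label{eq:lambda}
\Big(\sum|a_n|^2\Big)^{1/2}\le
C\,\Big\|\sum a_ne^{i\lambda_nt}\Big\|_{L^r(0,T_0)}
\qquad\text{for all } a\in\ell^2 .
\end{equation}
The interval may be translated freely. For $r=2$ this is Ingham's
inequality~\cite{ingham}, which always holds under~\eqref{eq:gap}.

\begin{defn}
The spectrum is a \emph{$\Lambda(2)$ set} if \eqref{eq:lambda} holds with $r=1$.
\end{defn}

For integer frequencies this is the definition of Rudin~\cite{rudin}. Its
classical dual form says that every $\ell^2$ moment problem with these
frequencies has a bounded solution. The next section shows that it also decides
whether Theorem~\ref{thm:turinici} survives.

\section{Criteria for nonlinear operators in infinite dimension}

We begin with the end-point map. We then prove an approximate result, valid for
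every spectrum satisfying \eqref{eq:gap}, and finally the exact one.

\subsection{The end-point map}

Write $\hat f(\lambda)=\int f(t)e^{i\lambda t}dt$, and
$A(t)=e^{itH_0}Ae^{-itH_0}$ for an operator $A$. If $f$ is supported in an
interval of length $h$, the sum of $|\hat f|^2$ over a $\gamma$-separated set is
at most $C(h+\gamma^{-1})\|f\|_{L^2}^2$, with $C$ absolute (Ingham's upper
bound). For every $\gamma$, all but finitely many $\lambda_n$ are
$\gamma$-separated. Hence
\begin{equation}\label{eq:bessel}
\sum_n|\hat f(\lambda_n)|^2\le\kappa(h)^2\|f\|_{L^2}^2,
\qquad \lim_{h\to0}\kappa(h)=0,
\end{equation}
and we may take $\kappa(h)\ge\sqrt h$. This is the source of the regularizing
effect of~\cite{bl}.

Put $\beta_u(t)=\int_0^t\sum b_ku_k$ and
$\psi(t)=e^{-i\beta_u(t)}e^{-itH_0}z_u(t)$. Then \eqref{eq:multi} becomes
$z_u=\psi_0+\LL_uz_u$, where
$$
\LL_uz(t)=-i\sum_k\int_0^tu_k(t')\Big[B_k(t')z(t')
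+\sum_j\tau_{kj}\big(e^{-it'H_0}z(t')\big)e^{it'H_0}w_j\Big]dt' .
$$
By \eqref{eq:bessel}, $\LL_u$ acts on $\mathcal C=C([0,T];X)$ and
\begin{equation}\label{eq:equi}
\|\LL_uz(t+h)-\LL_uz(t)\|_X\le
C\kappa(h)\|u\|_{L^2(t,t+h)}\sup_{[t,t+h]}\|z\|_X .
\end{equation}
Cutting $[0,T]$ into intervals on which $C\kappa(h)\|u\|_{L^2}\le1/2$, we see
that $(Id-\LL_u)^{-1}$ exists and is bounded uniformly for $u$ in bounded subsets
of $L^2$. The corresponding trajectories $z_u$ are equicontinuous. For an interior
coupling, $\kappa(h)\|u_k\|_{L^2}$ can be replaced by $\|u_k\|_{L^1}$ in
\eqref{eq:equi}. So an $L^1$ bound on its coefficient is enough to bound $z_u$
in $\mathcal C$.

The same argument applies backward in time, so the propagator $U_u(T)$ belongs to
the group $GL(X)$ of bounded invertible operators. As $\LL_u$ is linear in $u$,
the map $u\mapsto U_u(T)$ is smooth on $L^2$, with derivatives bounded on bounded
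sets. The end-point map $\Phi(u)=U_u(T)\psi_0$ has differential
\begin{equation}\label{eq:diff}
d\Phi(u)v=e^{-i\beta_u(T)}e^{-iTH_0}\big[(Id-\LL_u)^{-1}\LL_vz_u\big](T)
-i\beta_v(T)\Phi(u).
\end{equation}
Its principal part will be
$$
M_uv=-i\sum_{k,j}\int_0^Tv_k(t)g_{kj}(t)e^{itH_0}w_j\,dt,\qquad
g_{kj}(t)=\tau_{kj}\big(e^{-itH_0}z_u(t)\big).
$$
We also set $\omega_m=(\lambda_m+\lambda_{m+1})/2$.

\begin{lem}\label{lem:endpoint}
Let $u\in L^2(0,T;\RR^L)$.
\begin{enumerate}
\item The operator $d\Phi(u)-e^{-i\beta_u(T)}e^{-iTH_0}M_u$ is compact from
$L^2$ to $X$.
\item Let $a\in L^\infty(0,T;\RR^L)$ and $u^m=u+a\cos(\omega_mt)$. Then
$z_{u^m}\to z_u$ in $\mathcal C$, $\Phi(u^m)\to\Phi(u)$ in $X$, and
$d\Phi(u^m)v\to d\Phi(u)v$ in $X$ for every $v$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) For $f\in L^1(\RR)$ the operator $\int f(t)B_k(t)dt$ is compact on $X$.
Indeed its matrix is $\hat f(\lambda_p-\lambda_q)\langle e_p,B_ke_q\rangle_X$. If
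$\hat f$ has compact support, only finitely many off-diagonal entries are
nonzero, and the diagonal tends to zero. Such $f$ are dense in $L^1$.

Let $v^m\rightharpoonup0$ in $L^2$ and $y_m=\LL_{v^m}z_u$. The $y_m$ are bounded
and equicontinuous, and $y_m(t)\rightharpoonup0$ for each $t$. Since
$t\mapsto B_k(t)z_u(t)$ is continuous, $y_m(T)-M_uv^m\to0$. By \eqref{eq:diff} it
remains to show that $\LL_uy_m\to0$ in $\mathcal C$, and by \eqref{eq:equi}
pointwise convergence is enough. The terms containing $\tau_{kj}$ tend to zero by
dominated convergence and \eqref{eq:bessel}. In those containing $B_k$, we
approximate $y_m$ by step functions, uniformly in $m$, and use the compactness
just proved.

(2) For $f\in L^2(0,T)$ we have $\sum_n|\hat f(\lambda_n\pm\omega_m)|^2\to0$. For
$f\in C_c^\infty(0,T)$ this holds because the distance from $\pm\omega_m$ to the
spectrum tends to infinity. The general case follows by density and
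\eqref{eq:bessel}. Together with the Riemann--Lebesgue lemma and \eqref{eq:equi},
this gives $\LL_{u^m}z\to\LL_uz$ for every $z\in\mathcal C$. The inverses
$(Id-\LL_{u^m})^{-1}$ are uniformly bounded, so they also converge strongly. The
assertions now follow from \eqref{eq:diff}.
\end{proof}

\subsection{Approximate controllability}

Let $E_{pq}=\langle\phi_q,\cdot\rangle\phi_p$. Denote by $\mathfrak{sl}_\infty$
the traceless finite linear combinations of the $E_{pq}$, and by
$\mathfrak{su}_\infty$ the skew-Hermitian ones among them. The group $SU(N)$ acts
on the first $N$ levels and fixes the others. For $\omega\neq0$ put
$$x_{k,\omega}=\sum_{\lambda_p-\lambda_q=\omega}
\langle\phi_p,\mu_k\phi_q\rangle E_{pq}.$$
This sum is finite by \eqref{eq:gap}. Extracting these resonant parts by
averaging is a known technique~\cite{chambrion,bcs}. The growth of the gaps lets
us do without a non-resonance condition.

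\begin{lem}\label{lem:lie}
If the system is connected, the complex Lie algebra $\mathfrak a$ generated by
the $x_{k,\omega}$ is $\mathfrak{sl}_\infty$.
\end{lem}

\begin{proof}
The algebra $\mathfrak a\subset\mathfrak{sl}_\infty$ is stable under adjoints. It
is spanned by homogeneous elements, meaning elements that shift the energy by a
fixed amount. Such an element sends each $\phi_q$ to a multiple of one basis
vector.

Suppose that $\mathfrak a\phi_1$ is finite dimensional. Then for some $N$,
$\mathfrak a$ has a basis consisting of matrices supported in the first
$N\times N$ block, followed by matrices that annihilate $\phi_1$. By the
Poincar\'e--Birkhoff--Witt theorem, every product of elements of $\mathfrak a$
sends $\phi_1$ into the span of $\phi_1,\dots,\phi_N$. This contradicts
connectedness. So for arbitrarily large $p$ there is a homogeneous
$y\in\mathfrak a$ with $y\phi_1=\phi_p$.

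Fix a generator $x$ and $q\ne1$ with $x\phi_q=c\phi_1$, $c\neq0$, and let $x$ be
supported in the first $N\times N$ block. Take $p>N$ as above, with
$\lambda_{p+1}-\lambda_p>\lambda_N$. Then $xy=0$. Also $y\phi_n=0$ for
$2\le n\le N$, because $\lambda_n+\lambda_p-\lambda_1$ is not an eigenvalue.
Hence $[y,x]=cE_{pq}$.

The set $Q=\{q\}\cup\{p:E_{pq}\in\mathfrak a\}$ is therefore infinite, and
$E_{np}\in\mathfrak a$ for all distinct $n,p\in Q$. Suppose that a generator $x'$
satisfies $x'\phi_n=c'\phi_{n'}$ with $c'\neq0$, $n\in Q$ and $n'\notin Q$. For
large $p\in Q$ we get $[x',E_{np}]=c'E_{n'p}$. Then
$E_{n'q}=[E_{n'p},E_{pq}]\in\mathfrak a$, a contradiction. By connectedness, $Q$
contains all levels.
\end{proof}

Let $\UU_\Omega$ be the class of measurable controls, of any duration, that take
their values in a compact subset of $\Omega$. Let $\Sigma\subset GL(X)$ be the
semigroup of their propagators, including $Id$. We call $\Gamma\subset GL(X)$
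\emph{closed} if it contains $U\in GL(X)$ whenever there is a sequence
$U_m\in\Gamma$ with $U_m\to U$ and $U_m^{-1}\to U^{-1}$ strongly.

Fix a point $u_*\in\Omega$ and put $H_*=H_0+\sum u_{*k}\mu_k$. For a bounded
control $v$ on $[0,h]$, define the bounded operator on $X$
$$
D_v=e^{ihH_*}\frac{d}{d\eta}U_{u_*+\eta v}(h)\Big|_{\eta=0}
=-i\sum_k\int_0^hv_k(t)\,e^{itH_*}\mu_ke^{-itH_*}dt .
$$

\begin{lem}\label{lem:semigroup}
The eigenvectors of $H_*$ span a dense subspace of $X$. If the system is
connected, then every closed semigroup $\Gamma\supset\Sigma$ contains all the
groups $SU(N)$, and for each $\psi\in S_X$ the sets $\Sigma\psi$ and
$\Sigma^{-1}\psi$ are dense in $S_X$.
\end{lem}

\begin{proof}
Choose $c$ with $H_*+c\ge1$. We claim that $D((H_*+c)^\sigma)=X^\sigma$ for
$0\le\sigma\le s$. For $\sigma\le1$ this follows by interpolation. If $s>1$, then
$w_j\in X^{s-3/4}$. By interpolation, $W=H_*+c-H_0$ therefore maps $X^\sigma$
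into $X^{\sigma-3/4}$ for $1\le\sigma\le s$. If the claim holds for $\sigma-1$,
then
$$D((H_*+c)^\sigma)=\{\psi\in X^1:(H_0+W)\psi\in X^{\sigma-1}\}\supset X^\sigma .$$
An element of this set that lies in $X^{\sigma'}$, $1\le\sigma'\le\sigma$, also
lies in $X^{\min(\sigma,\sigma'+1/4)}$. Iterating proves the claim.

The operator $H_*$ has compact resolvent. So, for an equivalent norm on $X$, the
group $e^{itH_*}$ is unitary and has a basis of eigenvectors. Simultaneous
Diophantine approximation gives $t_m\to\infty$ with $e^{-it_mH_*}\to Id$ strongly.
Hence $e^{itH_*}\in\Gamma$ for all real $t$, and
$$\exp D_v=\lim_{m\to\infty}\big(e^{ihH_*}U_{u_*+v/m}(h)\big)^m\in\Gamma .$$

Let now $u$ be any bounded control on $[0,T]$. Cut $[0,T]$ into intervals of
length $h$ and put $v=u-u_*$ on each of them. There
$\|\LL_v\|+|\beta_v|=O(\kappa(h)\sqrt h)$. By Taylor's formula, the propagator
over such an interval differs in norm from $e^{-ihH_*}\exp D_v$ by
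$O(\kappa(h)^2h)=o(h)$. The propagators of $u$ over subintervals of $[0,T]$ are
uniformly bounded. So the product of these elements of $\Gamma$ differs from
$U_u(T)$ by at most $C((1+o(h))^{T/h}-1)$, which tends to zero. Thus $\Gamma$
contains the propagators of all bounded controls, and the preceding paragraph
applies also with $u_*=0$.

With $u_*=0$, take
$v_k=h^{-1}(\zeta e^{-i\omega t}+\bar\zeta e^{i\omega t})$, $\zeta\in\mathbb C$,
and the other components zero. Let $h\to\infty$. The operators $D_v$ stay
bounded, by \eqref{eq:equi} on unit intervals. They converge strongly to
$-i(\zeta x_{k,\omega}+\bar\zeta x_{k,-\omega})$. Indeed the coordinates of
$\mu_ke_q$ in the basis $(e_p)$ are bounded, so for fixed $q$ the error in the
$p$-th coordinate is $O(h^{-1}\lambda_p^{-1})$. The exponentials and their
inverses converge as well. By the product formulas for matrix exponentials,
$\{A\in\mathfrak{su}_\infty:e^{\RR A}\subset\Gamma\}$ is a Lie algebra.
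Lemma~\ref{lem:lie} shows that it is $\mathfrak{su}_\infty$. Hence
$SU(N)\subset\Gamma$.

Finally let $Z$ be the closure of $\Sigma\psi$. The semigroup $\{U:UZ\subset Z\}$
is closed and contains $\Sigma$, so $Z\supset\bigcup_NSU(N)\psi$. This union is
dense in $S_X$: one rotates the first $N$ coordinates of $\psi$ onto a positive
multiple of those of the target, and both tails tend to zero in $X$. For
$\Sigma^{-1}\psi$, use its closure $Z'$ and the semigroup
$\{U:U^{-1}Z'\subset Z'\}$.
\end{proof}

Controls with values in $\Omega$ are in general not of the form $F(\e)$, so we
must push them to the vertices of $K$. We use the Baire category method of
differential inclusions~\cite{cellina}, in the form based on points of
continuity~\cite{kirchheim}. Let $p_0,\dots,p_L$ be the barycentric coordinates
on $K$. For an interval $I$ and $l\neq l'$ put
\begin{equation}\label{eq:osc}
a(u)=\tfrac12\mathbf 1_I\,p_l(u)p_{l'}(u)\,(v^l-v^{l'}),\qquad
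u^m=u+a(u)\cos(\omega_mt).
\end{equation}
The barycentric coordinates of $u^m$ are at least half those of $u$.

\begin{lem}\label{lem:vertices}
Let $\PP$ be a nonempty set of controls $[0,T]\to K$ and let $\theta>0$. Suppose
that for every $u\in\PP$, every $I\subset[0,T]$ of length at most $\theta$ and
every $l\ne l'$, the $L^2$ distance from $u^m$ to $\PP$ tends to zero. Then the
$L^2$ closure of $\PP$ contains a control with values in $\{v^0,\dots,v^L\}$.
\end{lem}

\begin{proof}
The weak closure $\overline\PP$ is compact and metrizable for the weak topology.
The $L^2$ norm is lower semicontinuous on it, hence has a point of continuity
$\bar u$. Any sequence in $\overline\PP$ that converges weakly to $\bar u$ then
converges strongly. Take such a sequence $u^{(n)}\in\PP$, and fix $I,l,l'$.

In \eqref{eq:osc} we have $u^m\rightharpoonup u$ and
$\|u^m-u\|_{L^2}^2\to\frac12\|a(u)\|_{L^2}^2$. A diagonal choice thus gives
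$\tilde u^{(n)}\in\PP$ with $\tilde u^{(n)}\rightharpoonup\bar u$ and
$\|\tilde u^{(n)}-u^{(n)}\|_{L^2}\ge\frac12\|a(u^{(n)})\|_{L^2}$. Both sequences
converge strongly to $\bar u$, so $a(\bar u)=0$. Hence
$p_l(\bar u)p_{l'}(\bar u)=0$ almost everywhere for all $l\neq l'$.
\end{proof}

\begin{thm}\label{thm:approx}
Suppose that the system is connected and let $\psi_0\in S_X$. Then the states
reached by \eqref{eq:single} with piecewise constant controls with values in
$\{\e_0,\dots,\e_L\}$ are dense in $S_X$.
\end{thm}

\begin{proof}
Let $\psi_1\in S_X$ and $\eta>0$. By Lemma~\ref{lem:semigroup}, for some $T$ the
set $\PP$ of controls $u\in\UU_\Omega$ on $[0,T]$ with
$\|\Phi(u)-\psi_1\|_X<\eta$ is nonempty. If $u\in\PP$, then $u^m\in\PP$ for large
$m$ by Lemma~\ref{lem:endpoint}(2). Lemma~\ref{lem:vertices} gives a
vertex-valued $\bar u$ with $\|\Phi(\bar u)-\psi_1\|_X\le\eta$. It remains to
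approximate $\bar u$ in $L^2$ by vertex-valued step functions.
\end{proof}

\subsection{Exact controllability}

For $\psi\in S_X$ let $\TT_\psi=\{y\in X:\re\langle\psi,y\rangle_\HH=0\}$ be the
tangent space. Let $\Pi_\psi$ be the projection onto $\TT_\psi$ that is orthogonal
for $\re\langle\cdot,\cdot\rangle_X$. Its restriction to $S_X$ is a chart near
$\psi$.

We will use the following form of Graves' theorem~\cite{graves}. Let $\Psi$ be a
$C^1$ map between Banach spaces, with $d\Psi$ $C$-Lipschitz on the unit ball
centred at $u$. Suppose that the image of the closed unit ball under $d\Psi(u)$
contains the ball of radius $\gamma$. Then there is $\eta(\gamma,C)>0$ such that
every $y$ with $\|y-\Psi(u)\|\le\eta(\gamma,C)$ equals $\Psi(u')$ for some $u'$
with $\|u'-u\|\le2\|y-\Psi(u)\|/\gamma$.

Let $A_u:X\to L^2(0,T;\RR^L)$ be the real adjoint of $d\Phi(u)$. For
$r\in\{1,2\}$, with conjugate exponent $r'$, put
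$$c_r(u)=\inf\ \liminf_{m\to\infty}\|A_u\xi^m\|_{L^r},$$
where the infimum is over all weakly null sequences of unit vectors $\xi^m\in X$.
By Lemma~\ref{lem:endpoint}(1), we may replace $A_u$ by $M_u^*$ in this
definition. For $\xi=\sum\xi_ne_n$ we have
\begin{equation}\label{eq:adjoint}
(M_u^*\xi)_k=\im\sum_jg_{kj}f_j,\qquad
f_j(t)=\sum_{n\in N_j}\bar\xi_ne^{i\lambda_nt}.
\end{equation}
Hence $c_r(u)$ depends continuously on $z_u\in\mathcal C$, and it does not
decrease when $u$ is prolonged.

If $c_r(u)>0$, then $A_u:X\to L^r$ has a finite dimensional kernel and is bounded
below on the orthogonal complement of this kernel. By duality,
$R(u)=d\Phi(u)L^{r'}$ is then a closed subspace of finite codimension in
$\TT_{\Phi(u)}$. We call $u$ \emph{$r$-regular} if $c_r(u)>0$ and
$R(u)=\TT_{\Phi(u)}$. This property is preserved by prolongation. It is also
preserved by small $L^2$ perturbations, since surjectivity of
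$\Pi_{\Phi(u)}d\Phi$ is an open condition.

Consider the condition
\begin{equation}\label{eq:C}
\text{the system is connected and some $\mu_k$ is a boundary coupling.}
\end{equation}

\begin{lem}\label{lem:regular}
Let $r\in\{1,2\}$ and assume \eqref{eq:lambda} and \eqref{eq:C}. For every
$\psi_0\in S_X$ there is an $r$-regular control in $\UU_\Omega$.
\end{lem}

\begin{proof}
\emph{Step 1: a control with $c_r(u)>0$.} Fix a boundary coupling $\mu_k$. By
Lemma~\ref{lem:semigroup}, for each $j$ there is an eigenvector
$\varphi_j\in S_X$ of $H_*$ with $\tau_{kj}(\varphi_j)\neq0$. Consider the
trajectory that starts at $\varphi_j$ with the constant control $u_*$ on
$I=[0,T_0+2]$. Along it, the sum in \eqref{eq:adjoint} is
$$G(t)=e^{i\nu t}\sum_{j'}\tau_{kj'}(\varphi_j)f_{j'}(t)$$
for some $\nu\in\RR$.

Let $\chi$ be a real smooth function supported in $I$ and equal to $1$ on
$[1,T_0+1]$. Let $P_\pm$ be the projections of $L^2(\RR)$ onto positive and
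negative frequencies. Since
$\sum_n\|P_-(\chi e^{i(\lambda_n+\nu)t})\|_{L^2}^2<\infty$, the map
$\xi\mapsto P_-(\chi G)$ is compact. Along a weakly null sequence of unit vectors
$\xi$ we therefore have
$$\chi G=2iP_+(\chi\im G)+o(1)\quad\text{in }L^2(\RR).$$
The projection $P_+$ is bounded on $L^2$ and, by M.~Riesz's theorem, on
$L^{3/2}$. Also $G$ is bounded in $L^2(I)$, and
$\|\cdot\|_{L^{3/2}}\le\|\cdot\|_{L^1}^{1/3}\|\cdot\|_{L^2}^{2/3}$. For both
values of $r$, \eqref{eq:lambda} thus gives
\begin{equation}\label{eq:coercive}
\Big(\sum_{n\in N_j}|\xi_n|^2\Big)^{1/2}\le C\|G\|_{L^r(1,T_0+1)}
\le C'\|\im G\|_{L^r(I)}^{1/3}+o(1).
\end{equation}

Using Lemma~\ref{lem:semigroup}, steer $\psi_0$ to within $\delta$ of $\varphi_1$
and apply $u_*$ for a time $T_0+2$. Then steer to within $\delta$ of $\varphi_2$,
apply $u_*$ again, and continue up to $\varphi_J$. On the $j$-th interval of
constancy, the $g_{kj'}$ agree with those of the trajectory above up to a time
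shift, a common constant phase and an error $O(\delta)$. The shift and the phase
only multiply the $\xi_n$ by fixed numbers of modulus one. For each unit vector,
the left side of \eqref{eq:coercive} is at least $J^{-1/2}$ for some $j$. Hence
$c_r(u)\ge cJ^{-3/2}-C\delta$, with $c>0$ and $C$ independent of $\delta$. This
is positive for small $\delta$.

\emph{Step 2: removing the finite codimension.} Among the $u\in\UU_\Omega$ with
$c_r(u)>0$, choose one for which $R(u)$ has the least codimension, and put
$\psi=\Phi(u)$. Prolong $u$ by a control with propagator $U\in\Sigma$, and then
by $u_*$ for a time $h$. The new range contains $e^{-ihH_*}UR(u)$, so by
minimality it equals this space. It also contains $e^{-ihH_*}D_vU\psi$ for every
bounded $v$. Therefore $\mathfrak n\psi\subset R(u)$, where $\mathfrak n$ is the
strongly closed real span of all the operators $U^{-1}D_vU$ with $U\in\Sigma$.

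The set $\{U\in GL(X):U^{-1}\mathfrak nU\subset\mathfrak n\}$ is a closed
semigroup containing $\Sigma$. By Lemma~\ref{lem:semigroup} it contains every
$SU(N)$, so $[\mathfrak{su}_\infty,\mathfrak n]\subset\mathfrak n$. For a
suitable constant $v$ on a short interval,
$d=\langle\phi_p,D_v\phi_q\rangle\neq0$ for some $p\neq q$. Since
$$[E_{qp},[E_{qp},D_v]]=-2d\,E_{qp},$$
the ideal $(\mathfrak n+i\mathfrak n)\cap\mathfrak{sl}_\infty$ of the simple
algebra $\mathfrak{sl}_\infty$ is nonzero, hence is the whole algebra. The
elements of $\mathfrak n$ have skew-Hermitian matrices in the basis $(\phi_n)$,
so $\mathfrak{su}_\infty\subset\mathfrak n$. Finally, $\mathfrak{su}_\infty\psi$
consists of all finitely supported vectors of $\TT_\psi$, and these are dense in
$\TT_\psi$. As $R(u)$ is closed, $R(u)=\TT_\psi$.
\end{proof}

\begin{thm}\label{thm:exact}
\begin{enumerate}
\item Equation~\eqref{eq:multi} is exactly controllable if and only if
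\eqref{eq:C} holds.
\item If \eqref{eq:C} holds and the spectrum is a $\Lambda(2)$ set, then
\eqref{eq:single} is exactly controllable with measurable controls that take only
the $L+1$ values $\e_0,\dots,\e_L$.
\end{enumerate}
\end{thm}

\begin{proof}
(1) If the system is not connected, a component of the graph spans a proper
invariant subspace. If all couplings are interior, the argument of~\cite{bms}
applies. Weak convergence of $u$ in $L^2$ then implies strong convergence of
$\LL_u$, so the reachable set is a countable union of compact sets. By Baire's
theorem it is not $S_X$.

Conversely, assume \eqref{eq:C} and let $\psi_0,\psi_1\in S_X$. Take a
$2$-regular control $u$. By Graves' theorem, the controls near $u$ in $L^2$ reach
a neighbourhood of $\Phi(u)$ in $S_X$. This neighbourhood meets the dense set
$\Sigma^{-1}\psi_1$, so $\psi_1$ is reachable.

(2) Apply the same argument with a $1$-regular control and perturbations in
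$L^\infty$. It gives a $1$-regular $u^\circ\in\UU_\Omega$, on some interval
$[0,T]$, with $\Phi(u^\circ)=\psi_1$. Put $c=c_1(u^\circ)/2$ and
$$\PP=\{u\in\UU_\Omega\text{ on }[0,T]:\ u\text{ is $1$-regular},\ c_1(u)>c,\
\Phi(u)=\psi_1\}.$$
The map $u\mapsto A_u$ is Lipschitz on bounded subsets of $L^2$. So there is
$\theta>0$ such that $\|A_u-A_{u'}\|_{X\to L^1}\le c/2$ whenever $u,u'$ take
values in $K$ and differ only on an interval of length at most $\theta$.

We verify the hypothesis of Lemma~\ref{lem:vertices}. Let $u\in\PP$ and define
$u^m$ by \eqref{eq:osc}. We claim that for some $\gamma>0$ and all large $m$,
\begin{equation}\label{eq:uniform}
\|A_{u^m}\xi\|_{L^1}\ge\gamma\|\xi\|_X\qquad(\xi\in\TT_{\psi_1}).
\end{equation}
Otherwise, along a subsequence, there are unit vectors $\xi^m\in\TT_{\psi_1}$
with $A_{u^m}\xi^m\to0$ in $L^1$ and $\xi^m\rightharpoonup\xi$. For
$v\in L^\infty$, Lemma~\ref{lem:endpoint}(2) gives
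$$\re\langle\xi,d\Phi(u)v\rangle_X=\lim\re\langle\xi^m,d\Phi(u^m)v\rangle_X=0 .$$
Since $u$ is $1$-regular, $\xi=0$. But then
$\liminf\|A_{u^m}\xi^m\|_{L^1}\ge c_1(u)-c/2>0$, a contradiction.

By \eqref{eq:uniform} and the Hahn--Banach theorem, the image of the unit ball of
$L^\infty$ under $\Pi_{\psi_1}d\Phi(u^m)$ contains the ball of radius $\gamma$ in
$\TT_{\psi_1}$. Moreover $\Phi(u^m)\to\psi_1$. Graves' theorem provides controls
$\tilde u^m$ with $\|\tilde u^m-u^m\|_{L^\infty}\to0$ and
$\Phi(\tilde u^m)=\psi_1$. For large $m$ they belong to $\UU_\Omega$ and satisfy
\eqref{eq:uniform} with $\gamma/2$. Also $z_{\tilde u^m}\to z_u$, so
$c_1(\tilde u^m)\to c_1(u)>c$. Hence $\tilde u^m\in\PP$ for large $m$.

Lemma~\ref{lem:vertices} now gives a vertex-valued $\bar u$ in the $L^2$ closure
of $\PP$, and $\Phi(\bar u)=\psi_1$ by continuity. Set $\e(t)=\e_l$ where
$\bar u(t)=v^l$.
\end{proof}

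We turn to the necessity of the $\Lambda(2)$ condition. The negative results
below all rest on the next lemma.

\begin{lem}\label{lem:meagre}
Let $Y=X^\sigma$ with $\sigma\geq s$, and let $\mathcal R\subset S\cap Y$.
Suppose that there are linear forms $\ell_m$ of norm one on $Y$ with
$\sup_{\mathcal R}|\ell_m|\to0$. Then $\mathcal R$ is nowhere dense in $S\cap Y$
for the norm of $Y$.
\end{lem}

\begin{proof}
Suppose that $\psi$ is an interior point of the closure of $\mathcal R$. Choose
unit vectors $y_m\in Y$ with $\ell_m(y_m)=1$. For a small fixed $\delta>0$, the
closure contains all the states $(\psi+\delta y_m)/\|\psi+\delta y_m\|_\HH$. Then
both $\ell_m(\psi)$ and $\ell_m(\psi)+\delta$ tend to zero, which is impossible.
\end{proof}

To treat all durations $T'\le T$ together, we let the control act on $[-T',0]$.
The final state is then $z(0)$ up to a phase. With $f_j$ as in
\eqref{eq:adjoint}, the integral equation gives
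\begin{multline}\label{eq:test}
\langle\xi,z(0)\rangle_X=\langle\xi,e^{-iT'H_0}\psi_0\rangle_X
-i\sum_k\int_{-T'}^0u_k(t)\langle\xi,B_k(t)z(t)\rangle_X\,dt\\
-i\sum_{k,j}\int_{-T'}^0u_k(t)\,\tau_{kj}\big(e^{-itH_0}z(t)\big)f_j(t)\,dt .
\end{multline}
We can now state the criterion.

\begin{thm}\label{thm:main}
Fix $H_0$, $X$ and $w_1,\dots,w_J$ as in Section~\ref{sec:setting}. The following
are equivalent.
\begin{enumerate}
\item The spectrum of $H_0$ is a $\Lambda(2)$ set.
\item For all $L$, all couplings $\mu_1,\dots,\mu_L$ and all $V,F$ satisfying
\eqref{eq:indep}, equation \eqref{eq:single} is exactly controllable if and only
if \eqref{eq:multi} is.
\item The same holds for all Hamiltonians $H_0+\e\mu_1+\e^2\mu_2$ with $V=\RR$.
\end{enumerate}
\end{thm}

\begin{proof}
Theorem~\ref{thm:exact} shows that (1) implies (2), and (3) is a special case of
(2). Suppose that (1) fails. Put $w=\sum_jw_j$ and
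$$\mu_1=\langle w,\cdot\rangle_\HH\,w,\qquad\mu_2=E_{11}.$$
Then $\mu_1$ is a boundary coupling with $B_1=0$ that joins all levels, and
$\mu_2$ is interior. So \eqref{eq:multi} is exactly controllable. For
\eqref{eq:single}, the admissible controls are those in $L^4$.

Fix $\psi_0\in S_X$ and a large integer $T$. As (1) fails, there are unit vectors
$\xi^m\in X$ for which $f=\sum_jf_j$ tends to zero in $L^1(-T,0)$. These
functions are bounded in $L^2$, so they tend to zero in $L^{4/3}$ and weakly in
$L^2$. By Ingham's inequality, $\xi^m\rightharpoonup0$.

Take $\xi=\xi^m$ in \eqref{eq:test}, with $T'\le T$ and $\|\e\|_{L^4}\le T$. The
trajectories are uniformly bounded in $X$. The first term tends to zero
uniformly, because $e^{-iT'H_0}\psi_0$ stays in a compact set. The second is
$O(|\xi^m_1|)$. The third is $O(\|\e\|_{L^4}\|f\|_{L^{4/3}})$, since all the
$\tau_{1j}$ coincide. By Lemma~\ref{lem:meagre}, the corresponding final states
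form a nowhere dense set. Taking the union over $T$, the reachable set of
\eqref{eq:single} is meagre in the complete metric space $S_X$. So (3) fails.
\end{proof}

\section{Applications to quantum control}

We now take $H_0$ to be a Schr\"odinger operator and the couplings to be
potentials. The first model is an unconditional counterexample. The second is the
standard model of exact quantum control.

\subsection{Quartic oscillator}

\begin{thm}\label{thm:quartic}
Let $H_0=-\partial_x^2+x^4$ on $L^2(0,\infty)$, with the Neumann condition at
$0$, and let $X=D(H_0^{9/8})$. Let $\mu_1,\mu_2,\mu_3\in C_c^\infty([0,\infty))$
be real, with $\mu_1'(0)\neq0$ and $\mu_2'(0)=\mu_3'(0)=0$.
\begin{enumerate}
\item The Hamiltonian $H_0+u_1\mu_1+u_2\mu_2+u_3\mu_3$ is exactly controllable on
$S_X$ with $L^2$ controls, even with $u_2=u_3=0$.
\item The Hamiltonian $H_0+\e\mu_1+\e^2\mu_2+\e^3\mu_3$ is approximately
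controllable on $S_X$ with piecewise constant controls.
\item Let $0\le\delta<1/32$, $Y=D(H_0^{9/8+\delta})$ and $\psi_0\in S\cap Y$. The
states of $S\cap Y$ that the Hamiltonian in (2) reaches from $\psi_0$, in any
time and with any $\e\in L^3$, form a meagre subset of $S\cap Y$.
\end{enumerate}
\end{thm}

If $\mu_3\neq0$, the interaction is integrable in time, in operator norm, exactly
when $\e\in L^3$. So (3) covers every control with an integrable interaction,
however small $\mu_3$ is.

\begin{proof}
The eigenvalues are the even levels of the quartic oscillator on the line. The
Bohr--Sommerfeld formula with remainder (\cite[Ch.~VII]{titchmarsh}, \cite{hr})
gives
\begin{equation}\label{eq:bs}
\lambda_n=c\,(n-3/4)^{4/3}+O(n^{-2/3}),\qquad c>0 .
\end{equation}
In particular \eqref{eq:gap} holds.

\emph{Eigenfunctions.} Take $\phi_n$ real with $\phi_n(0)>0$, and put
$m_\alpha=\int x^\alpha\phi_n^2$. The virial identity gives $m_4=\lambda_n/3$.
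Multiplying the eigenvalue equation by $x^4\phi_n$ gives
$m_8\le\lambda_nm_4+6m_2\le C\lambda_n^2$. By H\"older's inequality,
$m_3\le m_4^{3/4}$ and $m_4\le m_3^{4/5}m_8^{1/5}$. Hence
$m_3\asymp\lambda_n^{3/4}$.

The function $\phi_n'^2+(\lambda_n-x^4)\phi_n^2$ has derivative $-4x^3\phi_n^2$.
It is therefore decreasing, and $\lambda_n\phi_n(0)^2=4m_3$. It follows that, on
any fixed bounded interval,
\begin{equation}\label{eq:eigen}
\phi_n(0)\asymp\lambda_n^{-1/8},\qquad|\phi_n|\le C\lambda_n^{-1/8},\qquad
|\phi_n'|\le C\lambda_n^{3/8}.
\end{equation}
We choose $s=9/8$, $\rho_n=\lambda_n/\phi_n(0)$ and $J=1$.

\emph{Couplings.} Let $\mu\in C_c^\infty([0,\infty))$ be real and $\psi\in X$.
Two integrations by parts give
$$\rho_n\langle\phi_n,\mu\psi\rangle
=\frac{\langle\phi_n,G\psi\rangle}{\phi_n(0)}-\mu'(0)\psi(0),\qquad
G\psi=\mu H_0\psi-2\mu'\psi'-\mu''\psi .$$
This is \eqref{eq:coupling} with $b=0$, $B=H_0^{-1}G$ and
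$\tau(\psi)=-\mu'(0)\psi(0)$. The operator $G$ maps $X^1$ into $L^2$ and
$X^{3/2}$ into $H^1$, with a fixed compact support. Such $H^1$ functions belong to
$X^{1/2}$. By interpolation $G$ maps $X$ into $X^{1/8}$, so $B$ is bounded on
$X$.

By \eqref{eq:eigen} we have
$|\langle\phi_n,G\psi\rangle|\le C\lambda_n^{-1/8}\|\psi\|_{X^1}$ and
$$|\langle\phi_n,G\psi\rangle|
=\lambda_n^{-1}\Big|\int\phi_n'(G\psi)'+x^4\phi_nG\psi\Big|
\le C\lambda_n^{-5/8}\|\psi\|_{X^{3/2}} .$$
Interpolation gives the bound $C\lambda_n^{-1/4}\|\psi\|_X$. Dividing by
$\phi_n(0)$, we obtain for the adjoint of $B$ in $X$
\begin{equation}\label{eq:Bstar}
\|B^*e_n\|_X\le C\lambda_n^{-1/8}\le C'n^{-1/6}.
\end{equation}
Thus $\mu_1$ is a boundary coupling and $\mu_2,\mu_3$ are interior. For fixed
$q$, the numbers $\rho_n\langle\phi_n,\mu_1\phi_q\rangle$ tend to
$-\mu_1'(0)\phi_q(0)\neq0$. So $\mu_1$ joins each level to all sufficiently high
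ones. Assertions (1) and (2) follow from Theorems~\ref{thm:exact}
and~\ref{thm:approx}.

\emph{Obstruction.} Let $M=\lfloor n^{1/4}\rfloor$ and consider the wave packet
$$\xi^n=M^{-1/2}(e_n+\dots+e_{n+M-1}).$$
By \eqref{eq:Bstar},
$\sup_t\|B_k(t)^*\xi^n\|_X\le CM^{1/2}n^{-1/6}\le Cn^{-1/24}$. By \eqref{eq:bs},
there is $\gamma_n\asymp n^{1/3}$ such that
$\lambda_{n+l}=\lambda_n+l\gamma_n+O(n^{-1/6})$ for $0\le l<M$. On $[-T,0]$, the
function $f_1$ associated with $\xi^n$ therefore satisfies
$$|f_1(t)|\le M^{-1/2}\Big|\sum_{l=0}^{M-1}e^{il\gamma_nt}\Big|+C_Tn^{-1/24}.$$
The Dirichlet kernel of length $M$ has $L^{3/2}$ norm $O(M^{1/3})$ on the circle.
Hence $\|f_1\|_{L^{3/2}(-T,0)}\le C_Tn^{-1/24}$.

Suppose that $T'\le T$ and $\|\e\|_{L^3}\le T$. Then $\e$ is bounded in $L^2$,
and the coefficients $\e^2,\e^3$ of the interior couplings are bounded in $L^1$.
So the trajectories are bounded in $X$. As
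$n^{-1/24}\asymp\lambda_n^{-1/32}$, formula \eqref{eq:test} yields
$$|\langle\xi^n,z(0)\rangle_X|\le
|\langle\xi^n,e^{-iT'H_0}\psi_0\rangle_X|+C_T\lambda_n^{-1/32}.$$
Since $\psi_0\in Y$ and $\delta<1/32$, the right side is
$o(\lambda_n^{-\delta})$, uniformly in $T'$ and $\e$. The form
$\langle\xi^n,\cdot\rangle_X$ has norm $\asymp\lambda_n^{-\delta}$ on $Y$.
Lemma~\ref{lem:meagre} and a union over integers $T$ prove (3).
\end{proof}

\subsection{Square well}

Let $H_0=-\partial_x^2$ on $L^2(0,\pi)$ with Dirichlet conditions, so that
$\lambda_n=n^2$ and $\phi_n=\sqrt{2/\pi}\,\sin nx$. The state space
of~\cite{bl} is
$$X=D(H_0^{3/2})=\{\psi\in H^3(0,\pi):\psi=\psi''=0\text{ at }0\text{ and }\pi\}.$$
Rudin~\cite{rudin} asked whether the squares form a $\Lambda(p)$ set for every
$p<4$. The growth of their $\Lambda(4)$ constant has recently been determined
(see~\cite{demeter}), but to our knowledge Rudin's question is open even for
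$p=2$. We do not settle it here.

\begin{thm}\label{thm:well}
Let $\mu_1,\mu_2\in H^3(0,\pi)$ be real. Suppose that the system is connected and
that $\mu_1'$ or $\mu_2'$ is nonzero at an endpoint (both hold if $\mu_1=x$).
These conditions are equivalent to exact controllability on $S_X$ with
independent controls. For the Hamiltonian $H_0+\e\mu_1+\e^2\mu_2$, the following
are then equivalent.
\begin{enumerate}
\item The squares form a $\Lambda(2)$ set.
\item Any two states of $S_X$ are joined by a measurable control with values in
$\{-1,0,1\}$.
\item Any two states of $S_X$ are joined by a control in $\bigcup_{p>4}L^p$.
\end{enumerate}
If $\mu_2'(0)=\mu_2'(\pi)=0$, the class in (3) may be replaced by $L^4$.
\end{thm}

\begin{proof}
Take $\rho_n=n^3$, and let $N_1$ and $N_2$ be the odd and the even integers. Let
$\mu\in H^3$ be real, $\psi\in X$ and $y=\mu\psi$. As in~\cite{bl},
$$n^3\int_0^\pi y\sin nx\,dx=(-1)^ny''(\pi)-y''(0)-\int_0^\pi y'''\cos nx\,dx,$$
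and $y''=2\mu'\psi'$ at the endpoints. This is \eqref{eq:coupling} with
$$\tau_j(\psi)=2\sqrt{2/\pi}\,\big((-1)^j\mu'(\pi)\psi'(\pi)-\mu'(0)\psi'(0)\big).$$
Both forms vanish if $\mu'(0)=\mu'(\pi)=0$, and neither does otherwise.

The map $\psi\mapsto y'''-\mu\psi'''$ is compact from $X$ to $L^2$. Up to a
compact operator, $b+B$ therefore has the matrix of multiplication by $\mu$ in
the system $\sqrt{2/\pi}\cos nx$, $n\ge1$. Take for $b$ the mean value of $\mu$,
and approximate $\mu-b$ uniformly by cosine polynomials without constant term.
This shows that $B$ lies in the norm-closed span of the compact operators and of
the shifts $\Theta_d:e_n\mapsto e_{n+d}$, $d\neq0$ (with $e_n=0$ for $n\le0$). In
particular $\mu$ is a coupling, and our hypotheses are condition \eqref{eq:C}.
Theorem~\ref{thm:exact} gives the statement on independent controls and shows
that (1) implies (2). Clearly (2) implies (3).

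Suppose that (1) fails. There are then polynomials
$P_m(t)=\sum_na^m_ne^{in^2t}$ with $\|a^m\|_{\ell^2}=1$ and
$\|P_m\|_{L^1(0,2\pi)}\to0$. In particular $\|a^m\|_{\ell^\infty}\to0$. Put
$\xi^m=\sum_n\overline{a^m_n}\,e_{2n}$, a weakly null sequence of unit vectors.
Then $f_1=0$, and $f_2(t)=P_m(4t)$ tends to zero in $L^{q'}(-T,0)$ for every $T$
and every $q>2$, where $q'$ is the conjugate exponent.

For $d\neq0$ the frequencies $(n+d)^2-n^2$ are separated. Hence, for
$v\in L^2(-T,0)$,
$$\Big\|\Big(\int v(t)\Theta_d(t)dt\Big)^*\xi^m\Big\|_X^2
=\sum_n|\xi^m_{n+d}|^2\,|\hat v(2nd+d^2)|^2
\le C_T\|a^m\|_{\ell^\infty}^2\|v\|_{L^2}^2 .$$
For a compact operator $\Theta$ we have $\sup_t\|\Theta(t)^*\xi^m\|_X\to0$.
Therefore
\begin{equation}\label{eq:decouple}
\sup_{\|v\|_{L^2(-T,0)}\le1}
\Big\|\Big(\int v(t)B_k(t)dt\Big)^*\xi^m\Big\|_X\longrightarrow0 .
\end{equation}

Fix $T$ and $q>2$. Consider the controls of duration at most $T$ with
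$\|u\|_{L^2}\le T$ and with $\|u_k\|_{L^q}\le T$ for each boundary coupling
$\mu_k$. Their trajectories are bounded and equicontinuous by \eqref{eq:equi}. In
the second term of \eqref{eq:test} we may thus replace $z$ by a step function on
a fixed partition, with a uniformly small error. By \eqref{eq:decouple}, this
term tends to zero uniformly. So does the first term, because
$\xi^m\rightharpoonup0$, and so does the third, by H\"older's inequality. By
Lemma~\ref{lem:meagre} the final states form a nowhere dense set.

The union over integers $T$ and rational $q>2$ is meagre. It contains all states
reached with $u=(\e,\e^2)$ and $\e\in L^p$, $p>4$. When $\mu_2$ is interior, it
also contains those reached with $\e\in L^4$. So (3) fails.
\end{proof}

\begin{rem}
The positive case of Theorem~\ref{thm:main} does occur with potentials as
couplings. Keep the $\phi_n$, the space $X$ and the couplings of the square well.
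Choose integers $\lambda_n\in[n^4,n^4+n^3]$ successively, avoiding the at most
$(n-1)^3$ values $\lambda_a+\lambda_b-\lambda_c$ with $a,b,c<n$. The sums
$\lambda_a+\lambda_b$, $a\le b$, are then distinct. So the spectrum is a
$\Lambda(4)$ set and hence a $\Lambda(2)$ set~\cite{rudin}.
Theorem~\ref{thm:exact}(2) applies, with $s=3/4$, to this lower order
perturbation of $\partial_x^4$.
\end{rem}

\begin{rem}
For the systems considered here, the curvature of the set $F(V)$ is harmless, as
it is in finite dimension. The obstruction is one of integrability. A higher power
of $\e$ in the Hamiltonian forces the coefficient of $\mu_1$ to be better than
square integrable, and the negative results apply equally to independent controls
with that integrability. With finitely many levels this restriction has no effect.
With infinitely many, it is harmless for all couplings exactly when the spectrum
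is a $\Lambda(2)$ set. We do not claim that the exponent $1/32$ in
Theorem~\ref{thm:quartic} is optimal, and our results do not exclude exact
controllability between much smoother states, as obtained in~\cite{mn} on an
interval.
\end{rem}

\end{document}
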